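# Rapid Stabilization of Generic Multilayer Timoshenko Beams with Fewer Actuators than Layers: The Exact Loss of Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a constant-coefficient $N$-layer Timoshenko beam with anti-damping and anti-stiffness at its uncontrolled end. Its $2N$ boundary forces and torques are fixed linear combinations of only $m<N$ inputs. For every stacking pattern, almost every value of the physical parameters and almost every input matrix, we compute an exact regularity threshold $r_*$. If the initial state has more than $r_*$ derivatives beyond finite energy, it can be steered to rest, and a linear feedback makes its energy decay at any prescribed rate. With fewer than $r_*$ derivatives, some state cannot be made to decay exponentially. The threshold depends only on $m$ and on the sizes of the isotachic blocks formed by repeated layers. It is $1/m$ when all layers differ, whatever their number. With a single input it is $n_1+n_2-1$, where $n_1,n_2$ are the two largest block sizes. In these two cases no input matrix has a lower threshold.

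## 1 Introduction

**Composite Beams with Shared Actuators.** A laminate may have dozens of layers, and one can rarely give each its own force and torque. Chen, Vazquez, Qiao and Krstic [1] obtained arbitrarily fast decay for an $N$-layer Timoshenko beam using $2N$ independent inputs. They conclude, without proof, that a common force and torque cannot achieve this. We determine what is lost when inputs are shared. The obstacle is that rotational modes of different layers have arbitrarily close frequencies. A few inputs can separate such modes, but at a cost that grows like a power of the frequency. Our task is to find that power.

**Literature: Control of Timoshenko and Composite Beams.** Backstepping designs for one and two fully actuated layers appear in [2,3]. Akil et al. [4] control a single layer through one of its two equations, in adapted spaces. Ammari and Sini [5] show that one force cannot give exact controllability in the energy space for longitudinal vibrations of a two-member composite.

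**Literature: Hyperbolic PDEs with Few Inputs.** Braun et al. [6] stabilize general underactuated balance laws whose principal part is exponentially stable, a hypothesis that fails here. Avdonin and de Teresa [7] control $N$ coupled wave equations of equal speed by one input, with a loss of $N-1$ derivatives. For strings of different travel times driven by one input, the loss is governed by Diophantine approximation [8,9]. These are the closest precedents for our case $m=1$. An exponent of the form $1/p$ also arises from simultaneous approximation in [10], for one wave equation with point sources. There the small divisors come from the actuator geometry.

**Contribution.** For almost every value of the parameters and every $m<N$, we prove three things.

- Almost every input matrix gives rapid stabilization with a finite loss of derivatives, even when $m=1$.
- For those matrices the threshold is given by an explicit formula, valid for every stacking pattern.
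- No input matrix has a lower threshold if $m=1$, if $m$ is at least the largest block size, or if there are at most two materials.

We use the classical moment method [11] and the Gramian feedback of Komornik and Urquiza [12,13]. The main new tool is an estimate for the cost of separating a cluster of modes with several inputs (Lemma 2).

Section 2 presents the model. Section 3 gives the control law and the main result. Section 4 analyzes the modes and their cost, and Section 5 studies the closed loop. Section 6 treats particular stacks, and Section 7 concludes.

## 2 Problem Statement

We use the model of [1]. On $0<x<1$, the displacements $v\in\mathbb R^N$ and rotations $\theta\in\mathbb R^N$ satisfy

$$\beta v_{tt}=\eta(v_{xx}+\theta_x)-Lv,\qquad \zeta\theta_{tt}=\alpha\theta_{xx}-\eta(v_x+\theta)-Q\theta .\tag{1}$$

The matrices $\beta,\eta,\zeta,\alpha$ are diagonal and positive. The symmetric interface matrices are defined by

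$$v^TLv=\sum_{i<N}k^i_{no}(v_i-v_{i+1})^2,\qquad \theta^TQ\theta=\sum_{i<N}k^i_{ta}(h^i_1\theta_i+h^i_2\theta_{i+1})^2 .$$

With $w=(v,\theta)$, the boundary conditions are

$$v_{i,x}=\theta_i-\xi_{2i-1}v_{i,t}-\xi_{2i}v_i,\quad \theta_{i,x}=0\quad\text{at }x=0,\qquad w_x(1,t)=Bu(t),\tag{2}$$

where $B\in\mathbb R^{2N\times m}$ and $1\le m<N$. Each input may drive both forces and torques.

Fix a *stacking pattern*, which assigns one of $\kappa$ materials to each layer. Layers of the same material share $(\beta_i,\eta_i,\zeta_i,\alpha_i)$ and need not be adjacent. Material $a$ occurs $n_a$ times, with $n_1\ge\dots\ge n_\kappa\ge1$. Fix also the distances $h^i_1,h^i_2>0$.

The *parameters* are the four positive constants of each material, the two positive stiffnesses of each interface, and $\xi_1,\dots,\xi_{2N}\in\mathbb R$. "Almost every" refers to Lebesgue measure.

The travel times are $\sigma_i=\sqrt{\beta_i/\eta_i}$ and $\tau_i=\sqrt{\zeta_i/\alpha_i}$. A subscript $(a)$ denotes the value in material $a$. Put $S=\operatorname{diag}(\sigma,\tau)=\operatorname{diag}(s_1,\dots,s_{2N})$. Then

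$$S^2w_{tt}=w_{xx}+Gw_x-Vw,\qquad (w_x+\Xi w_t+Rw)(0,t)=0,$$

where $V=\operatorname{diag}(\eta^{-1}L,\ \alpha^{-1}(\eta+Q))$ and

$$G=\begin{pmatrix}0&I\\-\alpha^{-1}\eta&0\end{pmatrix},\quad \Xi=\begin{pmatrix}\operatorname{diag}(\xi_{2i-1})&0\\0&0\end{pmatrix},\quad R=\begin{pmatrix}\operatorname{diag}(\xi_{2i})&-I\\0&0\end{pmatrix}.$$

The state is $z=(w,w_t)\in X=H^1\times L^2$, complexified when necessary. Let $A$ be the operator of the free dynamics. Set $X_r=D(A^r)$ for integers $r\ge0$, and use complex interpolation in between. Then $X_r\subset H^{1+r}\times H^r$, so $r$ counts derivatives beyond finite energy, together with the corresponding compatibility conditions.

We call an initial state *stabilizable* if there are $\omega>0$ and an input with $e^{\omega t}u\in L^2(0,\infty)$ for which $e^{\omega t}\|z(t)\|_X$ is bounded.

Let $Q_a$ be the principal submatrix of $Q$ on the layers of material $a$.

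**Assumption 1.**

1. The $2\kappa$ numbers $\sigma_{(a)},\tau_{(a)}$ are distinct, and $\tau_{(a)}/\tau_{(a')}$ is irrational for $a\ne a'$.
2. We have $\xi_{2i-1}\ne\pm\sigma_i$. With $\rho=(S-\Xi)^{-1}(S+\Xi)=\operatorname{diag}(\rho_j)$, the numbers $\sigma_i^{-1}\log|\rho_i|$, $i\le N$, are distinct and nonzero.
3. Each $Q_a$ has simple eigenvalues.

Note that $\rho_j=1$ for $j>N$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on the frequency.

## 3 Controller Design

### 3.1 Block transformation for isotachic states

Let $W(x,\lambda)$ solve

$$W''+GW'-VW=\lambda^2S^2W,\qquad W(0)=I,\quad W'(0)=-(\lambda\Xi+R),$$

and put $\Delta(\lambda)=\det W'(1,\lambda)$. The eigenvalues of $A$ are the zeros of $\Delta$. By variation of constants, the resolvent is compact and $\Delta(\lambda)(\lambda-A)^{-1}$ is entire.

The isotachic blocks are the eigenspaces of $S$. We seek solutions $\mathcal Te^{xM}$ of the differential equation, where $M$ is block diagonal and $\mathcal T-I$ has zero diagonal blocks. This requires

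$$\mathcal TM^2+G\mathcal TM-V\mathcal T=\lambda^2S^2\mathcal T .$$

Divide by $\lambda^2$. At $1/\lambda=0$ a solution is $(\mathcal T,M/\lambda)=(I,S)$, and the linearization $(Y,Z)\mapsto YS^2-S^2Y+2SZ$ is invertible. The implicit function theorem gives a solution holomorphic in $1/\lambda$. Comparing powers yields

$$\mathcal T=I+\frac{\mathcal T_1}{\lambda}+O(\lambda^{-2}),\qquad M=\lambda S+\frac{M_1}{\lambda}+O(\lambda^{-2}).$$

Here $(\mathcal T_1)_{jl}=G_{jl}s_l/(s_j^2-s_l^2)$ off the diagonal blocks, and $2SM_1$ is the block diagonal part of $V-G\mathcal T_1S$. On the rotations of material $a$,

$$SM_1=\frac1{2\alpha_{(a)}}\Big(Q_a+\frac{\eta_{(a)}\sigma_{(a)}^2}{\sigma_{(a)}^2-\tau_{(a)}^2}I\Big).\tag{3}$$

Let $o_j$, $N<j\le2N$, be real orthonormal eigenvectors of these blocks, with eigenvalues $\gamma_j$. Each belongs to one material, and within a material the $\gamma_j$ are distinct. For $j\le N$ let $o_j=e_j$.

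Write $\mathcal T_\pm=\mathcal T(\pm\lambda)$ and $M_\pm=\pm M(\pm\lambda)$, and define

$$P=\big(\mathcal T_-M_--(\lambda\Xi+R)\mathcal T_-\big)^{-1}\big(\mathcal T_+M_++(\lambda\Xi+R)\mathcal T_+\big),$$

$$\tilde P=(\mathcal T_+M_+)^{-1}\mathcal T_-M_-,\qquad D=e^{M_+}-\tilde Pe^{-M_-}P .$$

As $\lambda\to\infty$, $P\to\rho$ and $\tilde P\to I$. Since $I+\rho$ is invertible, for large $\lambda$ we have

$$W=(\mathcal T_+e^{xM_+}+\mathcal T_-e^{-xM_-}P)(\mathcal T_++\mathcal T_-P)^{-1},\qquad W'(1)=\mathcal T_+M_+D(\mathcal T_++\mathcal T_-P)^{-1}.\tag{4}$$

Thus $|\Delta|\asymp|\lambda|^{2N}|\det D|$. Hadamard's inequality for the columns of $\left(\begin{smallmatrix}e^{M_+}&\tilde Pe^{-M_-}\\P&I\end{smallmatrix}\right)$ gives

$$|\Delta(\lambda)|\lesssim(1+|\lambda|)^{2N}e^{T_0|\operatorname{Re}\lambda|/2},\qquad T_0=2\sum_i(\sigma_i+\tau_i).\tag{5}$$

If $|\operatorname{Re}\lambda|$ is large, one of the two terms of $D$ dominates and $D$ is invertible. The spectrum therefore lies in a vertical strip.

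Each of $\mathcal T_\pm$, $M_\pm/\lambda$ and $\Xi+R/\lambda$ has a diagonal limit, and its $1/\lambda$ coefficient has zero $\theta\theta$ block. Sums, products and inverses preserve this property, so $P$ and $\tilde P$ have it. Hence, on vertical strips and in the basis $(o_j)$,

$$D=\operatorname{diag}(f_j)+\begin{pmatrix}O(\lambda^{-1})&O(\lambda^{-1})\\O(\lambda^{-1})&O(\lambda^{-2})\end{pmatrix},\qquad f_j=\begin{cases}e^{\lambda s_j}-\rho_je^{-\lambda s_j},&j\le N,\\ 2\sinh\big(\lambda s_j+\frac{\gamma_j}{\lambda s_j}\big),&j>N.\end{cases}\tag{6}$$

Up to $O(k^{-3})$, the large zeros of $f_j$ are

$$\lambda^0_{j,k}=\frac{\log\rho_j+2\pi\mathrm ik}{2s_j}\quad(j\le N),\qquad \lambda^0_{j,k}=\frac{\mathrm i}{s_j}\Big(\pi k+\frac{\gamma_j}{\pi k}\Big)\quad(j>N).$$

We call $\nu=(j,k)$ a *shear* index if $j\le N$ and a *rotational* index otherwise.

Let $\nu$ be rotational, of material $a$. For $a'\ne a$, let $\delta_{a'}(\nu)$ be the distance from $\lambda^0_\nu$ to the rotational points $\lambda^0$ of material $a'$, capped at $1$. Put $\Pi_\nu=\prod_{a'\ne a}\delta_{a'}(\nu)$.

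**Assumption 2.** The zeros of $\Delta$ are simple. For each $\epsilon>0$ there is $p\in(0,1)$ such that, summing over rotational indices with $|k|$ large,

$$\sum_\nu\big(|k|^{1+\epsilon}\Pi_\nu\big)^{-p}<\infty.\tag{7}$$

**Lemma 1.** *Assumptions 1 and 2 hold for almost every value of the parameters.*

**Proposition 1.** *Under Assumptions 1 and 2, $A$ has simple eigenvalues $\lambda_\nu$ and a Riesz basis of eigenvectors $\phi_\nu$. Writing $z=\sum z_\nu\phi_\nu$, system (1)–(2) becomes*

$$\dot z_\nu=\lambda_\nu z_\nu+b_\nu^Tu,\qquad b_\nu=B^T\ell_\nu,\tag{8}$$

*where $\ell_\nu\in\mathbb C^{2N}$ is nonzero and independent of $B$. All but finitely many modes carry labels $\nu=(j,k)$, and for every $\epsilon>0$,*

$$\ell_\nu=o_j+O(|k|^{-1+\epsilon}),\qquad \lambda_\nu-\lambda_\nu^0=\begin{cases}O(|k|^{-1}),&j\le N,\\O(|k|^{-2}),&j>N.\end{cases}\tag{9}$$

Both statements are proved in Section 4. In particular, $\|z\|_{X_r}^2\asymp\sum(1+|\lambda_\nu|)^{2r}|z_\nu|^2$.

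### 3.2 Boundary control law and stability result

For $\omega\ge\omega_0:=1+\sup|\operatorname{Re}\lambda_\nu|$, we use the Gramian law

$$u=-\sum_\nu\bar b_\nu\,(\mathcal G^{-1}z)_\nu,\qquad \mathcal G_{\nu\nu'}=\frac{b_\nu^T\bar b_{\nu'}}{2\omega+\lambda_\nu+\bar\lambda_{\nu'}}.\tag{10}$$

This law is unbounded on $X$, and Section 5.2 specifies its meaning. Define

$$K_l=\Big\lfloor\frac{n_1+\dots+n_l-1}{m}\Big\rfloor,\qquad \boxed{\,r_*=K_1+\max_{2\le l\le\kappa}\frac{K_l-K_1}{l-1}\,},\qquad \underline r=\max_{1\le l\le\kappa}\frac{K_l}{\max(1,l-1)},$$

where an empty maximum is zero.

**Theorem 1.** *Let $1\le m<N$, and let Assumptions 1 and 2 hold, as they do for almost every value of the parameters.*

**(a)** *For almost every $B$, the following holds for all $r>r_*$ and $T>T_0$. Every $z_0\in X_r$ can be steered to zero in time $T$ by an $L^2$ input. For every $\omega\ge\omega_0$, the law (10) defines a $C_0$-semigroup on a Hilbert space $\mathcal R_\omega$ with $X_r\subset\mathcal R_\omega\subset X$, and*

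$$\|z(t)\|_X\le Ce^{-\omega(t-T)}\|z_0\|_{X_r},\qquad \|e^{\omega t}u\|_{L^2}\le Ce^{\omega T}\|z_0\|_{X_r},\tag{11}$$

*with $C$ independent of $\omega$.*

**(b)** *For almost every $B$ and every $0\le r<r_*$, some state in $X_r$ is not stabilizable.*

**(c)** *For every $B$ and every $0\le r<\underline r$, some state in $X_r$ is not stabilizable.*

The proof is completed in Section 5.

## 4 Controller Analysis

### 4.1 Generic parameters: proof of Lemma 1

*Assumption 1.* The first two conditions exclude null sets. If $\kappa=1$, then $Q$ is an irreducible symmetric tridiagonal matrix, so its eigenvalues are simple.

Otherwise $Q_a$ is a direct sum of positive definite matrices of this kind, one for each run of consecutive layers of material $a$. Different runs involve disjoint sets of interfaces, so their spectra can be separated by scaling their stiffnesses. The discriminant of $Q_a$ is therefore a nonzero polynomial in the $k^i_{ta}$.

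*Condition (7).* This is the usual convergence argument of multiplicative Diophantine approximation (cf. [14]). Vary the speeds $1/\tau_{(a)}$ in a compact box, keeping the ratios $\sigma_{(a)}/\tau_{(a)}$ and all stiffnesses fixed. By (3), the $\gamma_j$ stay fixed.

Fix the speed of the material of $\nu$. For $\varrho\le1$, the speeds of material $a'$ with $\delta_{a'}(\nu)<\varrho$ lie in $O(|k|)$ intervals of length $O(\varrho/|k|)$. Hence, for $p<1$, the integral of $\Pi_\nu^{-p}$ over the box is bounded uniformly in $\nu$. The series (7) is thus integrable when $p(1+\epsilon)>1$. Countably many boxes and values of $\epsilon$ suffice.

*Simple zeros.* Multiply $\beta,\eta,k^i_{ta}$ by $\chi$ and $k^i_{no}$ by $\chi^2$. This multiplies $V$ and the lower block of $G$ by $\chi$, and leaves $S,\Xi,R$ unchanged. The function $\Delta(\lambda,\chi)$ is entire, and

$$\Delta(\lambda,0)=\prod_i\big[\lambda\sigma_i\sinh\lambda\sigma_i-(\lambda\xi_{2i-1}+\xi_{2i})\cosh\lambda\sigma_i\big]\prod_i\lambda\tau_i\sinh\lambda\tau_i .$$

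The $i$th bracket vanishes where $\lambda\sigma_i\tanh\lambda\sigma_i-\lambda\xi_{2i-1}=\xi_{2i}$. Avoiding countably many values of each $\xi_{2i}$ in turn makes these zeros simple and distinct from all the others.

The remaining zeros are $\lambda_0=\mathrm i\pi k/\tau_{(a)}$ with $k\ne0$, of order $n_a$, and $\lambda_0=0$, of order $2N$. Let $J$ be the set of layers of material $a$ in the first case, and of all layers in the second.

Near $(\lambda_0,0)$, the boundary value problem for $v$ determines $v$ holomorphically from $\theta$. At $\chi=0$ it does so layer by layer. Substitute this into the equation for $\theta$ and apply the Lyapunov–Schmidt reduction to $\cos(\pi kx)\mathbb C^J$. The eigenvalue equation becomes

$$\det\Big[(\lambda^2-\lambda_0^2)I+\chi\zeta_J^{-1}(Q_J+Z)+O\big(|\chi|^2+|\chi||\lambda-\lambda_0|\big)\Big]=0,$$

where $Z$ is diagonal and independent of the $k^i_{ta}$.

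For $k=0$, the function $v$ is constant and $Z=\eta$. The matrix $\zeta^{-1}(Q+\eta)$ has simple positive eigenvalues. For $k\ne0$, the discriminant of $Q_a+Z$ is a polynomial in the $k^i_{ta}$ whose leading part is the discriminant of $Q_a$, so it is almost everywhere nonzero. By Rouché's theorem, each zero therefore splits into simple zeros for small $\chi\ne0$.

The construction of Section 3.1 is uniform for complex $\chi$ in any disk. In particular, the large zeros are within $O(1/|\lambda|)$ of the fixed points $(\log\rho_j+2\pi\mathrm ik)/(2s_j)$. There are thus arbitrarily large circles free of zeros for all such $\chi$. The discriminant of the enclosed zeros is holomorphic in $\chi$ and not identically zero.

So, for almost every parameter value, only countably many $\chi>0$ give a multiple zero. Each scaling preserves null sets, and Fubini's theorem finishes the proof. ∎

### 4.2 Modal form: proof of Proposition 1

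On vertical strips and for large $\lambda$, $|f_j|$ is comparable to the distance to its zeros, capped at $1$.

Let $\nu=(j,k)$ be rotational, and let $\epsilon<1/2$. Consider the disk $|\lambda-\lambda^0_\nu|\le|k|^{-3/2}$. There the shear entries of (6) are bounded below. The other rotational entries are at least $|k|^{-1-\epsilon}$ in modulus, by (7) and the distinctness of the $\gamma_j$ within a material.

Eliminate the shear variables by a Schur complement. What remains is $\operatorname{diag}(f_{j'})_{j'>N}+O(k^{-2})$. Eliminating the other rotational variables gives

$$D^{-1}=\frac{\big(o_j+O(|k|^{-1+\epsilon})\big)\big(o_j+O(|k|^{-1+\epsilon})\big)^T}{f_j(\lambda)+O(k^{-2})}+\text{a holomorphic term}.\tag{12}$$

By Rouché's theorem, the denominator has exactly one zero in the disk, $\lambda_\nu=\lambda^0_\nu+O(k^{-2})$. By Cauchy's estimate, its derivative there has modulus $\asymp1$.

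For a shear index, all other diagonal entries are bounded below. The same argument applies on a disk of radius $|k|^{-1/2}$, with errors $O(1/k)$.

The solution of the stationary problem with $w'(1)=U$ is $\mathcal D(\lambda)U$, where $\mathcal D(\lambda)=(W,\lambda W)W'(1)^{-1}$. At a simple zero of $\Delta$, its residue has rank one, and we write it as $\phi_\nu\ell_\nu^T$. By (4) and (12), the factors can be chosen so that (9) holds and $\|\phi_\nu\|_X\asymp1$.

The Riemann transformation

$$f(x)=(w'+Sw_t)(x),\qquad f(-x)=-\rho^{-1}(w'-Sw_t)(x),\qquad 0<x<1,$$

together with the value $w(0)$, identifies $X$ with $L^2(-1,1)^{2N}\times\mathbb C^{2N}$. Up to a scalar of modulus $\asymp1$, it sends $\phi_\nu$ to

$$\big(e^{x(\log\rho_j)/2}e^{\mathrm i\pi kx}o_j,\ 0\big)+O(|k|^{-1+\epsilon}).$$

The leading terms, for all $k\in\mathbb Z$ and together with a basis of $\mathbb C^{2N}$, form a Riesz basis. The errors are square summable.

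We now use Guo's theorem [15]. Suppose a densely defined operator with compact resolvent has generalized eigenvectors quadratically close to all but finitely many elements of a Riesz basis. Then all but finitely many of these eigenvectors, with finitely many further generalized eigenvectors, form a Riesz basis. Here the zeros of $\Delta$ are simple, so every generalized eigenspace is one-dimensional.

For smooth solutions with $w_x(1)=U$ and any $\mu$ in the resolvent set,

$$\dot z=A(z-\mathcal D(\mu)U)+\mu\mathcal D(\mu)U .$$

Taking the $\nu$th coordinate and letting $\mu\to\lambda_\nu$ gives (8). The $\lambda_\nu$ lie in a strip, with boundedly many in each unit disk. Hence the functions $e^{\pm\lambda_\nu t}$ form Bessel sequences on bounded intervals, and (8) extends to $L^2$ inputs with $z\in C([0,\infty);X)$. ∎

### 4.3 The cost of a cluster

Fix a small $\varrho_0\le1/2$, and let $I_\nu=\{\nu':|\lambda_{\nu'}-\lambda_\nu|<\varrho_0\}$. For large $|k|$, a shear index is alone in $I_\nu$. For a rotational index, $I_\nu$ contains only rotational indices, with different values of $j$. For the finitely many remaining modes, set $I_\nu=\{\nu\}$.

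The eliminations leading to (12) also give

$$|\Delta'(\lambda_\nu)|\asymp(1+|\lambda_\nu|)^{2N}\prod_{\nu'\in I_\nu\setminus\{\nu\}}|\lambda_\nu-\lambda_{\nu'}|.\tag{13}$$

Consider $\mathbb C^m$-valued polynomials $p_\nu$ in $\lambda-\lambda_\nu$, of degree less than $N$, such that

$$b_{\nu'}^Tp_\nu(\lambda_{\nu'})=\delta_{\nu\nu'}\qquad(\nu'\in I_\nu).\tag{14}$$

The *cost* $\Gamma_\nu$ is the least Euclidean norm of the coefficients of such a polynomial, and is infinite if none exists.

List the points $\lambda_{\nu'}-\lambda_\nu$ as $\mu_0=0,\mu_1,\dots,\mu_d$, with input vectors $b_0,\dots,b_d$. Put $\mathbf k_i=(1,\mu_i,\dots,\mu_i^{N-1})$. Then $1/\Gamma_\nu$ is the distance from $b_0\otimes\mathbf k_0$ to the span of the other $b_i\otimes\mathbf k_i$. If no $b_i$ vanishes, these vectors are independent, and

$$\Gamma=\frac{|\Omega|}{|\Omega\wedge(b_0\otimes\mathbf k_0)|},\qquad \Omega=\bigwedge_{i=1}^db_i\otimes\mathbf k_i.\tag{15}$$

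For real $g\in[1,m]$, define

$$\mathcal N(\varrho)=\#\{i\ge1:|\mu_i|\le\varrho\},\qquad c_g(y)=\int_0^g\Big\lfloor\frac{y+s}{m}\Big\rfloor ds,\qquad J_g=\int_0^1c_g(\mathcal N(\varrho))\frac{d\varrho}{\varrho}.$$

**Lemma 2.** *Let $\mu_0=0,\dots,\mu_d$ be distinct, with $d<N$ and $|\mu_i|\le1/2$. Let $b_0,\dots,b_d$ be independent standard Gaussian vectors in $\mathbb R^m$. For $0<p<1$, $1\le g\le m$ and $\Lambda>0$,*

$$\mathbb P(\Gamma>\Lambda)\le C(\Lambda^{-g}e^{J_g})^p,\qquad \mathbb E\,\Gamma^{-p}\le Ce^{-pJ_1},$$

*where $C$ depends only on $N,m,p$.*

*Proof.* Since $J_g$ is affine in $g$ between consecutive integers, taking geometric means reduces the claim to integer $g$. For $E\subset\{1,\dots,m\}$ with $|E|=g$, put

$$\Omega_E=\Omega\wedge\bigwedge_{c\in E}e_c\otimes\mathbf k_0 .$$

Both $\Omega$ and $\Omega_E$ are multilinear in $b_1,\dots,b_d$. Let $\|\cdot\|$ denote the norm of the largest coefficient of such a form.

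*Step 1: coefficients.* A coefficient of $\Omega$ is obtained by setting $b_i=e_{c(i)}$, that is, by giving each point one of $m$ colors. By the Vandermonde formula, its norm is comparable to the product of the distances between all pairs of the same color. The coefficients of the forms $\Omega_E$ are obtained in the same way after adding $g$ copies of $\mu_0$.

Call two points $\varrho$-equivalent if a chain of the $\mu_i$ with steps at most $\varrho$ joins them. The least such $\varrho$ is within a factor $N$ of their distance. Up to a bounded error, minus the logarithm of the above product is therefore

$$\int_0^1\#\{\varrho\text{-equivalent pairs of the same color}\}\,\frac{d\varrho}{\varrho}.$$

A class of $y$ points contains at least $\sum_{0\le y'<y}\lfloor y'/m\rfloor$ such pairs. Equality holds when the colors are used as evenly as possible. The classes are nested, so the points can be listed with every class consecutive. Coloring this list cyclically attains all the minima at once.

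Adding $g$ copies of $\mu_0$ changes only the class of $\mu_0$. If that class contains $y$ of the points $\mu_1,\dots,\mu_d$, its minimum increases by $c_g(y)$. Since $\mathcal N(\varrho)\le y\le\mathcal N(N\varrho)$, we obtain

$$\max_{|E|=g}\|\Omega_E\|\asymp e^{-J_g}\|\Omega\|.\tag{16}$$

*Step 2: moments.* For a standard real Gaussian $Y$, complex $a,a'$ and $0<p<1$, we have $\mathbb E|aY+a'|^{-p}\lesssim|a|^{-p}$. Apply this successively to the variables of a largest monomial of a nonzero multilinear form $\Psi$. It gives $\mathbb E|\Psi|^{-p}\lesssim\|\Psi\|^{-p}$. All positive moments of $|\Psi|/\|\Psi\|$ are also bounded. By Hölder's inequality, any two such forms satisfy

$$\mathbb E\big(|\Psi|/|\Psi'|\big)^p\lesssim\big(\|\Psi\|/\|\Psi'\|\big)^p.\tag{17}$$

As $1/\Gamma\le|b_0|\sum_c|\Omega_{\{c\}}|/|\Omega|$, the second claim follows from (16).

*Step 3: the vector $b_0$.* Let $E$ attain the maximum in (16). Let $\Theta y$ be the component of $y\otimes\mathbf k_0$ orthogonal to all $b_i\otimes\mathbf k_i$, $i\ge1$. Then $1/\Gamma=|\Theta b_0|$. The Gram matrix $H$ of $(\Theta e_c)_{c\in E}$ has determinant $|\Omega_E|^2/|\Omega|^2$.

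Condition on everything except the coordinates of $b_0$ in $E$. The event $\Gamma>\Lambda$ confines them to a translate of the ellipsoid $y^T(\operatorname{Re}H)y<4\Lambda^{-2}$. Concavity of $\log\det$ gives $\det\operatorname{Re}H\ge\det H$. The conditional probability is thus at most

$$\min\big(1,\ C\Lambda^{-g}|\Omega|/|\Omega_E|\big).$$

Now use $\min(1,s)\le s^p$, then (17) and (16). ∎

From now on, $B$ has independent standard Gaussian entries, so "almost surely" means for almost every $B$. The true vectors $B^T\ell_{\nu'}$ need not be real or independent. Let $\Gamma^0_\nu$ be the cost obtained on replacing each $\ell_{(j',k')}$ by $o_{j'}$. Lemma 2 applies to $\Gamma^0_\nu$.

**Lemma 3.** *Almost surely, $\log\Gamma_\nu-\log\Gamma^0_\nu=o(\log|k|)$.*

*Proof.* Let $f$ be a polynomial of degree at most $N$ in the entries of $B$, and let $h>0$, $\Lambda\ge1$. The inequality $|\partial_if|>(\Lambda/h)|f|$ forces the $i$th entry to lie within $Nh/\Lambda$ of one of at most $N$ roots, the other entries being fixed. It therefore has probability $O(h/\Lambda)$, uniformly in $f$.

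Apply this to all derivatives of $f$. By Taylor's formula, outside an event of probability $O(h/\Lambda)$,

$$|f(B')|\lesssim\Lambda^N|f(B)|\qquad\text{for all complex }B'\text{ with }|B'-B|\le h.\tag{18}$$

By (9), there is a matrix $Z_\nu=I+O(|k|^{-1+\epsilon/4})$ such that $\ell_{\nu'}^T=o_{j'}^TZ_\nu$ for all $\nu'\in I_\nu$. Let $f$ be any coordinate of the two wedge products in (15) that define $\Gamma^0_\nu$. The corresponding coordinate for $\Gamma_\nu$ is $f(Z_\nu B)$.

Apply (18) to $f$ and to $f(Z_\nu\,\cdot)$, with $h=|k|^{-1+\epsilon/2}$ and $\Lambda=|k|^\epsilon$. The exceptional probabilities are summable. So, almost surely and for large $|k|$, the values $|f(B)|$ and $|f(Z_\nu B)|$ are within a factor $C|k|^{N\epsilon}$ of each other. Since $\epsilon$ is arbitrary, (15) gives the result. ∎

### 4.4 Growth of the cost

Put $r(B)=\limsup\log\Gamma_\nu/\log|k|$, taken over rotational indices.

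**Proposition 2.** *Under Assumptions 1 and 2, $r(B)=r_*$ for almost every $B$, and $r(B)\ge\underline r$ for every $B$.*

*Proof.* **Lower bounds.** Fix $l\le\kappa$ and put $\delta=k^{-1/\max(1,l-1)}$. By Dirichlet's theorem, infinitely many $k$ satisfy

$$\operatorname{dist}(k\tau_{(a)}/\tau_{(1)},\mathbb Z)\le\delta\qquad(2\le a\le l).$$

For these $k$, there are $n_1$ eigenvalues within $O(1/k)$ of $\mathrm i\pi k/\tau_{(1)}$, and $n_1+\dots+n_l$ within $O(\delta)$.

For an index of material $1$ in this cluster,

$$J_1\ge K_1\log k+(K_l-K_1)\log(1/\delta)-C.$$

Pass to a geometrically growing sequence of such $k$. The second estimate of Lemma 2 and the Borel–Cantelli lemma give $\Gamma^0_\nu\ge k^{-\epsilon}e^{J_1}$ eventually. With Lemma 3, this proves $r(B)\ge r_*$ almost surely.

Now let $B$ be arbitrary. The cluster has more than $mK_l$ elements. Hence there are numbers $a_{\nu'}$, of largest modulus $1$, such that $\sum a_{\nu'}b_{\nu'}^Tp(\lambda_{\nu'})=0$ for every polynomial $p$ of degree less than $K_l$. Choose $\nu$ with $|a_\nu|=1$. Applying this functional to $p_\nu$ and using Taylor's formula gives $1\lesssim\delta^{K_l}\Gamma_\nu$. Thus $r(B)\ge\underline r$.

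For the upper bound, write $q=K_1$ and $F=r_*-q$.

**Upper bound when $F>0$.** Extend the list of block sizes by $n_a=1$ for $a>\kappa$, and put

$$y_t=n_1+\dots+n_{t+1}-1-mq\qquad(t=0,1,\dots).$$

This sequence is strictly increasing and concave, with $0\le y_0<m$. Hence it is subadditive. We claim that

$$\lfloor y_t/m\rfloor\le Ft\qquad\text{for all }t\ge0.\tag{19}$$

Let $t_l$ be the first index with $y_{t_l}\ge lm$. We must show that $l\le Ft_l$. If $t_l<\kappa$, this is the definition of $F$. That case includes $l=1$, because $F>0$.

If $t_l\ge\kappa$, the last increment is $1$, so $y_{t_l-1}=lm-1$. On the other hand,

$$y_{t_1+t_{l-1}-2}\le y_{t_1-1}+y_{t_{l-1}-1}\le lm-2 .$$

Hence $t_l\ge t_1+t_{l-1}$, and (19) follows by induction.

Take $g=\max(1,1/F)$. Then $gF\ge1$ and $g\le t_1\le m$. Moreover,

$$c_g(mq+y_t)\le gq+gFt.\tag{20}$$

For $g=1$ this is (19). For $g=1/F$, let $l=\lfloor y_t/m\rfloor$ and $c=(l+1)m-y_t$. Then $c_g(y_t)=\max\{gl,\ g(l+1)-c\}$. Both terms are at most $t$, by (19) at $t$ and at $t+c$, since $y_{t+c}\ge(l+1)m$. This proves (20).

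Let $\nu$ be rotational with $|k|$ large. For $\varrho<|k|^{-1-\epsilon}$ we have $\mathcal N(\varrho)=0$. For larger $\varrho$ we have $\mathcal N(\varrho)\le mq+y_t$, where $t$ counts the other materials with $\delta_{a'}(\nu)\le2\varrho$. Integrating (20) gives

$$e^{J_g}\lesssim|k|^{(1+\epsilon)gq}\,\Pi_\nu^{-gF}.$$

By Lemma 2,

$$\mathbb P\big(\Gamma^0_\nu>|k|^{(1+\epsilon)r_*}\big)\lesssim\big(|k|^{1+\epsilon}\Pi_\nu\big)^{-gFp}.$$

This is summable by (7). The Borel–Cantelli lemma and Lemma 3 give $r(B)\le r_*$ almost surely.

**Upper bound when $F=0$.** Here $mq<n_1\le N\le m(q+1)$, and $q\ge1$ because $m<N$. Choose the integer $k_1$ for which $\mathrm i\pi k_1/\tau_{(1)}$ is nearest to $\lambda_\nu$, and use the variable

$$y=k_1\big(\lambda-\mathrm i\pi k_1/\tau_{(1)}\big).$$

Call $\nu$ *resonant* if $I_\nu$ contains a mode of a material other than $1$ with $|y|\le\log|k|$.

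For resonant $\nu$, the indices $(j,k_1)$ of material $1$ satisfy $\Pi_{(j,k_1)}\lesssim\log|k|/|k|$. By (7), $\sum|k|^{-\epsilon}$ converges over resonant indices for every $\epsilon>0$. Also $J_1\le(1+\epsilon)q\log|k|$. Lemma 2 with $g=1$ and Lemma 3 now give $\Gamma_\nu\le|k|^{q+o(1)}$ along these indices, almost surely.

For nonresonant $\nu$, solve (14) with a polynomial of degree at most $q$ in $y$. Divide the equations of the materials other than $1$ by $y^q$. Up to $o(1)$, the rows of the resulting system are among the $N$ vectors

$$B^To_j\otimes(1,\hat y_j,\dots,\hat y_j^q)\quad(\text{material }1),\qquad B^To_j\otimes(0,\dots,0,1)\quad(\text{other materials}),$$

where the numbers $\hat y_j=\mathrm i\gamma_j/(\pi\tau_{(1)})$ are distinct.

These vectors are independent for some $B$. Indeed, let each $B^To_j$ be a coordinate vector, using each one at most $q+1$ times in all and at most once outside material $1$. They are therefore independent for almost every $B$. So (14) has a solution with bounded coefficients in $y$, and $\Gamma_\nu\lesssim|k|^q$. ∎

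## 5 Stability and Analysis of Closed Loop

### 5.1 Steering to rest

For almost every $B$, no $b_\nu$ vanishes, the shear costs are bounded by (9), and $r(B)=r_*$. Fix such a $B$, together with $r>r_*$ and $T>T_0$. Then $\Gamma_\nu\lesssim(1+|\lambda_\nu|)^r$ for all $\nu$.

Let $\psi$ be smooth, of integral one, and supported in $(T_0/2,T-T_0/2)$. A hat denotes the Laplace transform. With $p_\nu$ optimal in (14), put

$$\Delta_\nu(\lambda)=\frac{\Delta(\lambda)}{\prod_{\nu'\in I_\nu}(\lambda-\lambda_{\nu'})},\qquad \Phi_\nu(\lambda)=p_\nu(\lambda)\frac{\Delta_\nu(\lambda)}{\Delta_\nu(\lambda_\nu)}\hat\psi(\lambda-\lambda_\nu).$$

Then $b_{\nu'}^T\Phi_\nu(\lambda_{\nu'})=\delta_{\nu\nu'}$ for all $\nu'$.

By the maximum principle, the functions $\Delta_\nu$ satisfy (5) uniformly. By (13), $|\Delta_\nu(\lambda_\nu)|\asymp(1+|\lambda_\nu|)^{2N}$. The rapid decay of $\hat\psi$ absorbs the polynomial factors, so

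$$|\Phi_\nu(\lambda)|\lesssim\Gamma_\nu\,(1+|\lambda-\lambda_\nu|)^{-2}\max(1,e^{-T\operatorname{Re}\lambda}).$$

By the Paley–Wiener theorem, $\Phi_\nu$ is the transform of a function in $L^2(0,T)$.

Set $\hat u=-\sum z_\nu(0)\Phi_\nu$. The sum $\sum_\nu(1+|\lambda-\lambda_\nu|)^{-2}$ is bounded on the imaginary axis. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give

$$\|u\|^2_{L^2(0,T)}\lesssim\sum\Gamma_\nu^2|z_\nu(0)|^2\lesssim\|z_0\|^2_{X_r}.\tag{21}$$

By (8),

$$z_\nu(T)=e^{\lambda_\nu T}\big(z_\nu(0)+b_\nu^T\hat u(\lambda_\nu)\big)=0 .$$

For real data, take the real part of $u$.

### 5.2 Lyapunov analysis

Identify $X$ with $\ell^2$. For finitely supported $y$, let $h_y(t)=\sum\bar b_\nu y_\nu e^{-\bar\lambda_\nu t}$. Then

$$\langle\mathcal Gy,y\rangle=\int_0^\infty e^{-2\omega t}|h_y(t)|^2dt .$$

By the Bessel property, $\mathcal G$ is bounded and nonnegative, with a bound uniform in $\omega\ge\omega_0$.

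The control of Section 5.1 satisfies $\langle z_0,y\rangle=-\int_0^Tu^T\overline{h_y}\,dt$. Hence (21) gives

$$|\langle z_0,y\rangle|\le Ce^{\omega T}\|z_0\|_{X_r}\|\mathcal G^{1/2}y\| .$$

Since $X_r$ is dense, $\mathcal G$ is injective. Let $\mathcal R_\omega=\operatorname{Ran}\mathcal G^{1/2}$, with norm $\|\mathcal G^{-1/2}z\|$. The last inequality and the Riesz representation theorem show that $X_r\subset\mathcal R_\omega$, and

$$\|z\|_X\le C\|z\|_{\mathcal R_\omega},\qquad \|z\|_{\mathcal R_\omega}\le Ce^{\omega T}\|z\|_{X_r}.\tag{22}$$

Take $z_0=\mathcal Gy(0)$ with $y(0)$ finitely supported, and let $\dot y_\nu=-(\bar\lambda_\nu+2\omega)y_\nu$. The formula for $\mathcal G_{\nu\nu'}$ shows that $z=\mathcal Gy$ solves (8) with

$$u(t)=-\sum\bar b_\nu y_\nu(t)=-e^{-2\omega t}h_{y(0)}(t).$$

This is the law (10). The Lyapunov function $\mathcal V=\|z\|^2_{\mathcal R_\omega}=\langle\mathcal Gy,y\rangle$ satisfies

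$$e^{2\omega t}\mathcal V(t)+\int_0^te^{2\omega s}|u(s)|^2ds=\mathcal V(0).\tag{23}$$

Such initial states are dense in $\mathcal R_\omega$. By (23), the state and the input extend continuously to all initial states in $\mathcal R_\omega$, and the limits still solve (8). This defines the closed-loop semigroup.

The law does not depend on the normalization of the eigenvectors, and conjugation permutes the modes. Real states therefore give real inputs. Finally, (22) and (23) yield (11), which proves part (a).

### 5.3 Necessity of the loss

Let $B$ be arbitrary, and let $0\le r<r'<r''<r(B)$. Choose rotational indices with geometrically growing $|k|$, disjoint sets $I_\nu$, and $\Gamma_\nu\ge|k|^{r''}$. Summing over them, put

$$z_0=\sum|k|^{-r'}\phi_\nu\in X_r .$$

Suppose that the real and imaginary parts of $z_0$ are both stabilizable. Then so is $z_0$, with some $\omega>0$ and a complex input $u$. Letting $t\to\infty$ in (8) gives

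$$z_{\nu'}(0)=-b_{\nu'}^T\hat u(\lambda_{\nu'})\qquad\text{whenever }\operatorname{Re}\lambda_{\nu'}\ge-\omega/2 .$$

That half-plane contains all large rotational eigenvalues, and each derivative of $\hat u$ is bounded on it. The divided differences of $\hat u$ on $I_\nu$ are therefore bounded, and so are the coefficients of its interpolating polynomial.

Multiplying this polynomial by $-|k|^{r'}$ gives a solution of (14). Thus $\Gamma_\nu\lesssim|k|^{r'}$, a contradiction. Parts (b) and (c) now follow from Proposition 2. ∎

## 6 Rapid Stabilization of Particular Stacks

**Theorem 2.** *Under the hypotheses of Theorem 1, we have $\underline r=r_*$ in each case below. In these cases almost every input matrix attains the lowest possible threshold.*

1. *If all layers are of different materials, then $r_*=1/m$.*
2. *More generally, if $m\ge n_1$, then $r_*=1/d$, where $d$ is the largest integer with $n_1+\dots+n_d\le m$.*
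3. *If $m=1$, then $r_*=n_1+n_2-1$, with $n_2=0$ when $\kappa=1$.*
4. *If $\kappa\le2$, then $r_*=\lceil N/m\rceil-1$.*

*Proof.* In case 2, $K_1=0$, so $r_*=\underline r$. Since $m<N$, we have $d<\kappa$ and $K_{d+1}\ge1$. Any $d$ blocks have total size at most $m$, so $K_l\le\lceil l/d\rceil-1\le(l-1)/d$. Hence $r_*=1/d$. Case 1 is the case $d=m$.

In case 3 with $\kappa\ge2$, the ratio $(K_l-K_1)/(l-1)$ is the mean of $n_2,\dots,n_l$, so $r_*=K_2$. If $\kappa\le2$, then $r_*=K_\kappa$. In both situations $\underline r\ge r_*$, and the reverse inequality holds by Proposition 2. ∎

The table gives $r_*$ for a beam of twelve layers.

| Stack | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=6$ |
|---|---|---|---|---|---|
| Twelve materials | 1 | 1/2 | 1/3 | 1/4 | 1/6 |
| Six materials, twice each | 3 | 1 | 1 | 1/2 | 1/3 |
| Four materials, three times each | 5 | 5/2 | 1 | 1 | 1/2 |
| One material | 11 | 5 | 3 | 2 | 1 |

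## 7 Concluding Remarks

For almost every value of the parameters, one signal distributed over the forces and torques rapidly stabilizes all sufficiently smooth states of a beam with any number of layers. The smoothness required is set by the isotachic blocks. With one input, twelve distinct layers need just over one extra derivative, whereas twelve layers of one material have threshold eleven.

The result has limits. The excluded null set contains beams whose two speeds coincide within a layer, such as the numerical example of [1]. It also contains repeated layers with identical anti-damping. We have not decided the endpoint $r=r_*$, nor whether a special input matrix can beat $r_*$ when $\underline r<r_*$. The feedback uses the full state and the exact parameters, and we make no claim about its robustness.
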